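# Cube-Root Large Deviations and Gibbs Conditioning for Threshold Models with Opposing Factor Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all obligors share the same factor loadings, a large enough shock drives the whole portfolio into default. We ask how extreme losses arise when no shock can do so. We study a Gaussian threshold model with $n$ obligors, a fixed number $d\ge2$ of factors, and light-tailed nonlattice losses. We condition on i.i.d. loadings that have a smooth positive density on a sphere and a unique, nondegenerate hemisphere of largest mass. For each loss level in the large deviation range of that hemisphere there is a critical default probability. Above it, the factor stays bounded given the loss. Below it, the factor is of order $n^{1/3}$, the rate is determined by the Tukey depth of the origin, and we find the loss probability up to a factor $1+o(1)$. Its exponent has deterministic terms of orders $n$ and $n^{2/3}$, a Gaussian term of order $n^{1/2}$, and a term of order $n^{1/3}$ governed by the maximum of a Gaussian field with parabolic drift. The polynomial prefactor is $n^{-(d+2)/6}$. In this regime, given the loss, the first $k_n$ obligors are asymptotically independent in total variation if and only if $k_n=o(n^{2/3})$.

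## 1 Introduction

Many systems fail when a large number of components cross a threshold together. In credit portfolio models such as that of Vasicek (2002), the components are obligors, and they are coupled through latent economic factors. Large deviation theory asks how unlikely an extreme loss is, and what the portfolio looks like when one occurs.

Deng, Vidyashankar and Collamore (2025) address both questions when all obligors have the same loadings, at loss levels above the mean loss of a fully defaulted portfolio. In their Gaussian case the factor moves to a distance of order $\sqrt{\log n}$, and each obligor defaults with conditional probability tending to one. The estimate of Bahadur and Rao (1960) is then corrected by a power of $n$ and by subpolynomial terms. They also state that blocks of $o(n)$ obligors are asymptotically independent. This picture requires a shock that harms everyone. We ask what replaces it when every shock helps part of the portfolio.

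Our model is
$$Y_i=b\epsilon_i-\langle a_i,Z\rangle,\qquad X_i=\mathbf 1_{\{Y_i\le v\}},\qquad L_n=\sum_{i=1}^nU_iX_i. \tag{1.1}$$
Here $Z$ is a standard Gaussian vector in $\mathbb R^d$, and the minus sign is only a convention. The loadings $a_i$ are drawn once from a law that surrounds the origin. Since a lender holds one portfolio, we work with the probability $\mathbf P_a$ conditional on the loadings.

Dembo, Deuschel and Duffie (2004) obtain large-loss approximations for heterogeneous portfolios by conditioning on the macroeconomic state. Glasserman, Kang and Shahabuddin (2007) prove logarithmic limits for multifactor Gaussian models with finitely many obligor types. Collamore, de Silva and Vidyashankar (2022) give sharp estimates at levels that increase to the mean loss under full default. Sharp estimates conditional on random weights are due to Bovier and Mayer (2015) and Liao and Ramanan (2024). There the weights contribute a Gaussian term of order $\sqrt n$ to the exponent, as they do here. To our knowledge, the phase transition, the terms of orders $n^{2/3}$ and $n^{1/3}$, and the block size described below are new.

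Let $m<1$ be the largest mass that the law of the loadings gives to a halfspace through the origin. Then $1-m$ is the depth of the origin in the sense of Tukey (1975). Under the assumptions of Section 2 there is a critical threshold $v_c(x)$. For $v>v_c(x)$, the event $\{L_n\ge nx\}$ occurs with a bounded factor. For $v<v_c(x)$,
$$\mathbf P_a(L_n\ge nx)=C_n\,n^{-\frac{d+2}6}\exp\Big\{-nm\Lambda^*(x/m)-\tfrac32A_x^{2/3}n^{2/3}+\Lambda(\theta_x)\,\xi_n\,n^{1/2}+\Xi_n^*\,n^{1/3}\Big\}.$$
In this formula $\Lambda$ is the cumulant generating function of $U_i$, the constants $\theta_x$ and $A_x$ are explicit, and $(C_n,\xi_n,\Xi_n^*)$ has an explicit limit law.

The exponents come from a coincidence of scales. A shock of size $R$ leaves about $n/R$ obligors undecided. Balancing their cost against the Gaussian cost $R^2/2$ gives $R\asymp n^{1/3}$, so the undecided obligors fill a band of angular width $n^{-1/3}$. This is also the scale on which the heaviest empirical hemisphere fluctuates, by the cube-root theory of Chernoff (1964) and Kim and Pollard (1990). Our limit field is accordingly a smoothed form of the Kim–Pollard field for the maximum score estimator. Horowitz (1992) and Jun, Pinkse and Wan (2015) smooth that estimator using a tuning parameter. Here the rare event selects the smoothing scale.

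The same band controls the conditional law of the portfolio. For i.i.d. sums, Gibbs conditioning holds for blocks of size $o(n)$ under regularity assumptions (Diaconis and Freedman, 1988). We show that for $v<v_c(x)$ the exact range is $o(n^{2/3})$.

Section 2 states the results. Section 3 lists the estimates on which they rest, and Section 4 gives the proofs. Section 5 describes what remains open. The estimates of Section 3 are proved in Appendix A.

## 2 Main Results

### 2.1 Model description and assumptions

Fix $d\ge2$ and $\rho,b\in(0,1)$ with $\rho^2+b^2=1$. In (1.1), let $Z\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,1)$. Let $a_i$ and $U_i$ be copies of $a$ and $U$, with all variables independent. The symbols $\mathbb P$, $\mathbb E$, $O_{\mathbb P}$, $o_{\mathbb P}$ and $\Rightarrow$ refer to the randomness of the loadings. Write $\lambda(\theta)=\mathbf Ee^{\theta U}$ and $\Lambda=\log\lambda$, and let $\Lambda^*$ be the Legendre transform of $\Lambda$. The following assumptions hold throughout.

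**(A1)** The vector $a$ has a strictly positive $C^\infty$ density on the sphere of radius $\rho$.

**(A2)** On the unit sphere, $u\mapsto\mathbb P(\langle a,u\rangle>0)$ has a unique maximizer $e$, at which its Hessian is negative definite. The maximum is denoted by $m$.

**(L1)** The loss $U\ge0$ is nonlattice, and $\{\theta:\lambda(\theta)<\infty\}=(-\infty,\theta_0)$ for some $\theta_0\in(0,\infty]$.

**(L2)** The level $x$ lies in $\mathcal R=(m\,\mathbf EU,\ m\operatorname{ess\,sup}U)$. Equivalently, $m\Lambda'(\theta_x)=x$ for some $\theta_x\in(0,\theta_0)$.

By (A1), every obligor has default probability $\Phi(v)$. Set
$$\sigma_x^2=m\Lambda''(\theta_x),\qquad I_\infty(x)=m\Lambda^*(x/m),\qquad \mathbf P_a^x=\mathbf P_a(\,\cdot\mid L_n\ge nx).$$

Write $a=\alpha e+(1-\alpha^2/\rho^2)^{1/2}w$, where $w$ lies on the equator $\mathbb S_e=\{w\perp e:|w|=\rho\}$. Let $\pi(\alpha,w)$ be the density of $(\alpha,w)$ with respect to $d\alpha\,dw$, where $dw$ is surface measure (counting measure if $d=2$). Put
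$$\nu(dw)=\pi(0,w)\,dw,\qquad\dot\nu(dw)=\partial_\alpha\pi(0,w)\,dw,\qquad\nu_0=\nu(\mathbb S_e).$$
Also put $\alpha_i=\langle a_i,e\rangle$, $M_n=\#\{i\le n:\alpha_i>0\}$ and $\xi_n=n^{-1/2}(M_n-nm)$.

Given $\langle a_i,Z\rangle=t$, the cumulant generating function of $U_iX_i$ is
$$g_\theta(t)=\log\{1+(\lambda(\theta)-1)p(t)\},\qquad p(t)=\Phi\Big(\frac{v+t}b\Big).$$
For $\theta\in(0,\theta_0)$, the function $g_\theta/\Lambda(\theta)$ is a distribution function. Let $\eta_\theta$ be an auxiliary variable with this distribution, and define
$$A(\theta)=\nu_0\,\Lambda(\theta)\,\mathbf E\eta_\theta,\qquad A_x=A(\theta_x).$$
The conditional cumulant and rate functions are
$$K_n(\theta;z)=\sum_{i\le n}g_\theta(\langle a_i,z\rangle),\qquad J_n(z)=\sup_{\theta\ge0}\{n\theta x-K_n(\theta;z)\},$$
$$K(\theta;z)=\mathbb E\,g_\theta(\langle a,z\rangle),\qquad I(x;z)=\sup_{\theta\ge0}\{\theta x-K(\theta;z)\}.$$
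We denote the maximizer in $J_n(z)$ by $\theta_n(z)$. All these functions depend on $v$. Define
$$v_c(x)=\sup\{v:\ I(x;z)\ge I_\infty(x)\text{ for all }z\in\mathbb R^d\}.$$

**Theorem 2.1 (Phase transition).** *The function $v_c$ is finite, negative and nonincreasing on $\mathcal R$, and it tends to $-\infty$ at the right end of $\mathcal R$. The following limits hold in $\mathbb P$-probability.*

1. *If $v<v_c(x)$, then $A_x>0$ and $n^{-1}\log\mathbf P_a(L_n\ge nx)\to-I_\infty(x)$. Moreover, $\mathbf P_a^x(|n^{-1/3}Z-A_x^{1/3}e|>\delta)\to0$ for every $\delta>0$.*
2. *If $v>v_c(x)$, then $n^{-1}\log\mathbf P_a(L_n\ge nx)\to-\min_zI(x;z)>-I_\infty(x)$. Moreover, $\mathbf P_a^x(|Z|\le R)\to1$ for some constant $R$.*

**Remark 2.1.** A larger loss can come with a smaller shock. If $v<v_c(x_0)$, every level $x\le x_0$ in $\mathcal R$ is reached through a factor of order $n^{1/3}$. In the same portfolio, levels near the right end of $\mathcal R$ are reached with a bounded factor.

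For the sharp estimate, assume $v<v_c(x)$ and put $s_x=A_x^{1/3}$. Let $\mathcal W$ be Gaussian white noise on $\mathbb R\times\mathbb S_e$ with intensity $dt\,\nu(dw)$. For $s>0$ and $y\in e^\perp$, define
$$\Gamma(\theta,s,y)=\int\big[g_\theta(st+\langle w,y\rangle)-\Lambda(\theta)\mathbf 1_{\{t>0\}}\big]\,\mathcal W(dt,dw)-\frac{\Lambda(\theta)}{2s^2}\int\mathbf E(\langle w,y\rangle-\eta_\theta)^2\,\dot\nu(dw),$$
$$\Xi(y)=\Gamma(\theta_x,s_x,y)-\frac{A'(\theta_x)^2}{2\sigma_x^2s_x^2}.$$
By Proposition 3.4, $\Xi$ almost surely has a unique maximizer $T$, and $H=-\nabla^2\Xi(T)$ is positive definite. Finally, let
$$\Psi_n(z)=J_n(z)+|z|^2/2.$$
Glasserman and Li (2005) minimize this function to choose an importance sampling shift.

**Theorem 2.2 (Sharp large deviations).** *Let $v<v_c(x)$. With probability tending to one, $\Psi_n$ has a unique minimizer $\hat z_n=n^{1/3}\hat s_ne+\hat y_n$, where $\hat y_n\perp e$. Let $n^{1/3}H_n$ be the Hessian of $\Psi_n$ at $\hat z_n$, restricted to $e^\perp$.*

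1. *We have*
$$\mathbf P_a(L_n\ge nx)=\frac{n^{-(d+2)/6}\,e^{-\Psi_n(\hat z_n)}}{\theta_x\sigma_x\sqrt{6\pi\det H_n}}\,(1+o_{\mathbb P}(1)).$$
2. *Define $\Xi_n^*$ by*
$$\Psi_n(\hat z_n)=nI_\infty(x)+\tfrac32A_x^{2/3}n^{2/3}-\Lambda(\theta_x)\,\xi_n\,n^{1/2}-\Xi_n^*\,n^{1/3}.$$
*Then $(\xi_n,\Xi_n^*,\hat s_n,\hat y_n,H_n)\Rightarrow(\xi,\Xi(T),s_x,T,H)$, where $\xi\sim\mathcal N(0,m(1-m))$ is independent of $\Xi$.*
3. *Write $Z=\hat z_n+\omega_1e+n^{-1/6}\omega'$ with $\omega'\perp e$. The total variation distance between the $\mathbf P_a^x$-law of $(\omega_1,\omega')$ and $\mathcal N(0,\frac13)\otimes\mathcal N(0,H_n^{-1})$ is $o_{\mathbb P}(1)$.*

The next result shows how the exponent $2/3$ depends on the tail of the factor.

**Proposition 2.1.** *Let $v<v_c(x)$, and let $Z$ instead have a density proportional to $\exp(-|z|^\gamma/\gamma)$, where $\gamma>1/2$. Then*
$$\log\mathbf P_a(L_n\ge nx)=-nI_\infty(x)+\Lambda(\theta_x)\,\xi_n\,n^{1/2}-\big(1+\gamma^{-1}+o_{\mathbb P}(1)\big)(A_xn)^{\gamma/(1+\gamma)}.$$

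**Remark 2.2.** Conditions (A1) and (A2) hold for every density $\varphi(\langle a,e\rangle)$ with $\varphi$ smooth, $\varphi>0$ and $\varphi'>0$. Indeed, the hemisphere around $e$ is a superlevel set of the density, so it is the unique heaviest one. Also, $\dot\nu$ is a positive multiple of $dw$, which gives nondegeneracy by the expansion at the start of Section 3. This covers all nonuniform von Mises–Fisher laws, and hence laws arbitrarily concentrated near one common loading vector.

### 2.2 Gibbs conditioning in total variation

Let $Q_{\theta,t}$ be the following law of a pair $(U,X)$. The variable $X$ is Bernoulli with parameter
$$q_\theta(t)=\frac{\lambda(\theta)p(t)}{1+(\lambda(\theta)-1)p(t)}.$$
Given $X=1$, the law of $U$ is tilted by $e^{\theta U}/\lambda(\theta)$. Given $X=0$, it is unchanged. We allow $t=\pm\infty$. Put
$$Q_z^k=\bigotimes_{i\le k}Q_{\theta_n(z),\langle a_i,z\rangle}.$$
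Let $\mu_{n,k}$ be the $\mathbf P_a^x$-law of $(U_i,X_i)_{i\le k}$. Define $\mathsf d_{n,k}=\inf_\Pi\|\mu_{n,k}-\Pi\|_{\rm TV}\in[0,1]$, where $\Pi$ ranges over all laws that make the $k$ pairs independent.

**Theorem 2.3.** *Let $v<v_c(x)$ and $1\le k=k_n\le n$. The following limits hold in $\mathbb P$-probability.*

1. *If $k=o(n^{1/3})$, then $\|\mu_{n,k}-\bigotimes_{i\le k}Q_{\theta_x,\operatorname{sgn}(\alpha_i)\infty}\|_{\rm TV}\to0$. Thus obligor $i$ in the block defaults exactly when $\langle a_i,e\rangle>0$.*
2. *If $k=o(n^{2/3})$, then $\|\mu_{n,k}-Q^k_{\hat z_n}\|_{\rm TV}\to0$.*
3. *$\mathsf d_{n,k}\to0$ if and only if $k=o(n^{2/3})$. If $k/n^{2/3}\to\infty$, then $\mathsf d_{n,k}\to1$.*

## 3 Preliminary results

From now on $N=n^{1/3}$, and $c,C$ denote positive constants that may vary. By (A1), the function $G(u,t)=\mathbb P(\langle a,u\rangle>t)$ is smooth for $|u|=1$ and $|t|<\rho$, and $\partial_tG<0$ there. For small $y\perp e$, the event $\langle a,e+y\rangle>0$ has the form $\alpha>-\langle w,y\rangle+O(|y|^3)$. Therefore
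$$\mathbb P(\langle a,e+y\rangle>0)=m+\int\langle w,y\rangle\,d\nu-\frac12\int\langle w,y\rangle^2\,d\dot\nu+O(|y|^3).$$
Assumption (A2) now gives
$$\int w\,d\nu=0,\qquad\Sigma:=\int ww^\top d\dot\nu\ \text{ is positive definite on }e^\perp. \tag{3.1}$$

Let $G_n$ be the empirical version of $G$. By the definition of $\eta_\theta$, for $R>0$ and $|u|=1$,
$$K_n(\theta;Ru)=n\Lambda(\theta)\,\mathbf E\,G_n(u,\eta_\theta/R),\qquad K(\theta;Ru)=\Lambda(\theta)\,\mathbf E\,G(u,\eta_\theta/R), \tag{3.2}$$
where $\mathbf E$ averages over $\eta_\theta$ only. We also use Chernoff's bound
$$\mathbf P_a(L_n\ge nx\mid Z=z)\le e^{-J_n(z)}. \tag{3.3}$$

Put $m_n=M_n/n$. With probability tending to one, the equation $m_n\Lambda'(\bar\theta_n)=x$ has a solution. Set $I_n=\bar\theta_nx-m_n\Lambda(\bar\theta_n)$ and $A_n=A(\bar\theta_n)$. Taylor expansion in $m_n-m$ shows that $\bar\theta_n-\theta_x=O_{\mathbb P}(n^{-1/2})$ and
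$$nI_n=nI_\infty(x)-\Lambda(\theta_x)\,\xi_n\,n^{1/2}+O_{\mathbb P}(1),\qquad A_n=A_x+O_{\mathbb P}(n^{-1/2}). \tag{3.4}$$

**Proposition 3.1 (Bounded factors).** *For $z$ in a bounded set, the suprema defining $J_n(z)$ and $I(x;z)$ are attained in a fixed compact subset of $[0,\theta_0)$. The function $I(x;\cdot)$ is continuous. Almost surely, $J_n/n\to I(x;\cdot)$ locally uniformly, and $n^{-1}\log\mathbf P_a(L_n\ge nx\mid Z=z)\to-I(x;z)$ for every $z$.*

**Proposition 3.2 (Large factors).** *Let $\Theta\subset(0,\theta_0)$ be a compact interval with $\theta_x$ in its interior. There is $\Delta_n=O_{\mathbb P}(1)$ such that, for all $\theta\in\Theta$, $R>0$ and $|u|=1$,*
$$cn|u-e|^2-\frac{Cn}{R^2}-N\Delta_n\ \le\ M_n\Lambda(\theta)-\frac{nA(\theta)}R-K_n(\theta;Ru)\ \le\ Cn|u-e|^2+\frac{Cn}{R^2}+N\Delta_n.$$

Taking $\theta=\bar\theta_n$ gives, with probability tending to one,
$$J_n(Ru)\ge nI_n+\frac{nA_n}R+cn|u-e|^2-\frac{Cn}{R^2}-N\Delta_n\qquad\text{for all }R,u. \tag{3.5}$$

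Below, convergence in $C^\infty$ means locally uniform convergence of all derivatives. The parameter $(\theta,s,y)$ ranges over $(0,\theta_0)\times(0,\infty)\times e^\perp$.

**Proposition 3.3 (The undecided band).**

1. *For each $c>0$, $B_k:=\sum_{i\le k}e^{-cN|\alpha_i|}=O_{\mathbb P}(k/N)$.*
2. *Suppose that $f_n(\theta,s,y;a)$ and each of its derivatives in $(\theta,s,y)$ are bounded by $Ce^{-cN|\alpha|}$, locally uniformly in $(\theta,s,y)$. Then $\sum_{i\le k}\{f_n(\cdot\,;a_i)-\mathbb Ef_n(\cdot\,;a)\}$ is $O_{\mathbb P}(\sqrt{k/N})$ in every $C^j$ norm on compact sets.*
3. *Define $\Gamma_n$ by*
$$K_n(\theta;Nse+y)=M_n\Lambda(\theta)-N^2A(\theta)/s+N\,\Gamma_n(\theta,s,y).$$
*Then $(\xi_n,\Gamma_n)\Rightarrow(\xi,\Gamma)$ in $\mathbb R\times C^\infty$, with $\xi$ and $\Gamma$ independent.*

**Proposition 3.4 (The limit field).** *If $A_x>0$, then almost surely $\Xi(y)\to-\infty$ as $|y|\to\infty$, and $\Xi$ has a unique maximizer, which is nondegenerate.*

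**Proposition 3.5 (Conditional Bahadur–Rao estimate).** *Let $a_1,\dots,a_n$ and $z$ be deterministic, depending on $n$ in any way. Suppose that $\theta_n(z)\to\theta_x$ and $\sum_{i\le n}e^{-|\langle a_i,z\rangle|}=o(n)$. Then*
$$\mathbf P_a(L_n\ge nx\mid Z=z)=\frac{e^{-J_n(z)}}{\theta_x\sigma_x\sqrt{2\pi n}}\,(1+o(1)).$$
*If $k=o(n)$, the law of $(U_i,X_i)_{i\le k}$ given $Z=z$ and $L_n\ge nx$ is within $o(1)$ of $Q_z^k$ in total variation.*

Because the sequences are arbitrary, the conclusions of Proposition 3.5 hold uniformly over any family on which its hypotheses hold uniformly.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

*Step 1: the sign of $A$.* For $v=0$, the distribution function of $\eta_\theta$ is
$$t\mapsto\frac{\log\{1+(\lambda-1)\Phi(t/b)\}}{\log\lambda},\qquad\lambda=\lambda(\theta).$$
The numerator is strictly convex in $\log\lambda$ and vanishes at $\log\lambda=0$. Hence the ratio increases strictly from $\Phi(t/b)$ to $1$ as $\theta$ runs through $(0,\theta_0)$. The mean $v_1(\theta)$ of this distribution is therefore negative, and it tends to $-\infty$ as $\theta\uparrow\theta_0$. A general $v$ shifts $\eta_\theta$ by $-v$. Thus
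$$A(\theta)=\nu_0\Lambda(\theta)\,(v_1(\theta)-v),\qquad\text{and }K(\theta;z)/\Lambda(\theta)\text{ increases with }\theta. \tag{4.1}$$

*Step 2: bounds on $v_c$.* Let $\mathcal V(x)$ be the set whose supremum defines $v_c(x)$. We have $G(u,t)-m\le-c\min(t,1)$ for $t\ge0$, and $G(u,t)-m\le C\min(|t|,1)$ for $t<0$. With $\eta=\eta_{\theta_x}$, it follows that
$$\mathbf E\,G(u,\eta/R)-m\le\min(1,R^{-1})\,\big\{-c\,\mathbf P(\eta\ge1)+C\,\mathbf E[\max(1,|\eta|);\eta<0]\big\}.$$
The term in braces is negative when $v$ is sufficiently negative. By (3.2), we then have $K(\theta_x;z)\le m\Lambda(\theta_x)$ for all $z$, so $v\in\mathcal V(x)$.

Next let $v>v_1(\theta_x)$. Then $A<0$ on a compact neighbourhood $\Theta$ of $\theta_x$. Since $G(e,t)=m-\nu_0t+O(t^2)$, formula (3.2) gives, uniformly on $\Theta$,
$$\theta x-K(\theta;Re)=\theta x-m\Lambda(\theta)+A(\theta)/R+O(R^{-2}).$$
For large $R$ this concave function has its maximum inside $\Theta$, and the maximum is less than $I_\infty(x)$. Hence
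$$-\infty<v_c(x)\le v_1(\theta_x)<0. \tag{4.2}$$
This also gives the limit of $v_c$ at the right end of $\mathcal R$.

*Step 3: monotonicity.* Suppose $I(x;z)<I_\infty(x)$, and let $x'>x$ lie in $\mathcal R$. Then $K(\theta_x;z)>m\Lambda(\theta_x)$. By (4.1), $K(\theta;z)>m\Lambda(\theta)$ for all $\theta\ge\theta_x$, so $\theta x'-K(\theta;z)<I_\infty(x')$ for these $\theta$. For $0\le\theta\le\theta_x$,
$$\theta x'-K(\theta;z)\le I(x;z)+\theta_x(x'-x)<I_\infty(x)+\theta_x(x'-x)\le I_\infty(x').$$
The supremum over $\theta$ is attained, so $I(x';z)<I_\infty(x')$. Thus $\mathcal V(x')\subset\mathcal V(x)$.

*Step 4: the case $v<v_c(x)$.* Choose $v'\in\mathcal V(x)$ with $v'>v$. At $v'$ the rate $I(x;z)$ is positive, so it is attained at a positive $\theta$. For such $\theta$, the function $K(\theta;z)$ is strictly increasing in $v$. Together with (4.1) and (4.2), this yields
$$I(x;z)>I_\infty(x)\ \text{ for every }z,\qquad A_x>0. \tag{4.3}$$
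The rest of part 1 follows from Theorem 2.2, whose proof uses only (4.3) from this subsection.

*Step 5: the case $v>v_c(x)$.* Now $I_*=\inf_zI(x;z)<I_\infty(x)$. By (3.5) there are $R,\delta>0$ such that $\inf_{|z|\ge R}J_n(z)\ge n(I_*+\delta)$ with probability tending to one. In particular, the infimum $I_*$ is attained.

By (3.3), the region $|Z|\ge R$ contributes at most $e^{-n(I_*+\delta)}$ to $\mathbf P_a(L_n\ge nx)$. By (3.3) and Proposition 3.1, the ball $|Z|<R$ contributes at most $e^{-nI_*+o(n)}$. For the lower bound, apply Proposition 3.1 and Fatou's lemma on the nonempty open set $\{I(x;\cdot)<I_*+\varepsilon\}$. This gives $e^{n(I_*+\varepsilon)}\mathbf P_a(L_n\ge nx)\to\infty$ for every $\varepsilon>0$, and part 2 follows. ∎

### 4.2 Proof of Theorem 2.2

Every subsequence has a further subsequence along which $(\xi_n,\Gamma_n,\Delta_n,J_n/n)$ converges in law. We may add to this list the countably many normalized sums from Proposition 3.3 that are used here and in Section 4.4. By the extended Skorokhod theorem (Kallenberg, 2002, Corollary 6.12), the samples of loadings for different $n$ can be coupled so that this convergence is almost sure.

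It suffices to prove the assertions pathwise under this coupling. Constants may now depend on the sample point. Put
$$\chi_n(s)=\frac{A_n}s+\frac{s^2}2,\qquad s_n=A_n^{1/3},\qquad\Psi_n^0=nI_n+\tfrac32A_n^{2/3}N^2.$$
The function $\chi_n$ is minimized at $s_n$, with minimum $\frac32A_n^{2/3}$. Moreover, $\chi_n''\ge1$ and $\chi_n''(s_n)=3$. Define the window
$$\mathcal O_L=\{Nse+y:\ s_x/2\le s\le2s_x,\ y\perp e,\ |y|\le L\}.$$

*Step 1: expansion on the window.* Let $z=Nse+y$ and $\theta=\bar\theta_n+\zeta/N$. By the definition of $\Gamma_n$,
$$\frac{n\theta x-K_n(\theta;z)-nI_n-N^2A_n/s}N=N^2\{\theta x-m_n\Lambda(\theta)-I_n\}+\frac{N(A(\theta)-A_n)}s-\Gamma_n(\theta,s,y).$$
As a function of $(\zeta,s,y)$, the right side converges in $C^\infty$ to
$$-\tfrac12\sigma_x^2\zeta^2+A'(\theta_x)\,\zeta/s-\Gamma(\theta_x,s,y).$$
It is concave in $\zeta$, and the limit has a nondegenerate maximum in $\zeta$. By the implicit function theorem, the maximizer $\zeta_n(s,y)$ and the maximum both converge in $C^\infty$. Adding $|z|^2/2$, we obtain
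$$\theta_n(z)=\bar\theta_n+\zeta_n(s,y)/N,\qquad\Psi_n(z)=nI_n+N^2\chi_n(s)-N\,\Xi_n(s,y), \tag{4.4}$$
where
$$\Xi_n(s,y)\to\Gamma(\theta_x,s,y)-\frac{A'(\theta_x)^2}{2\sigma_x^2s^2}\qquad\text{in }C^\infty.$$
At $s=s_x$ this limit is $\Xi(y)$. In particular, $\min\Psi_n\le\Psi_n^0+C_1N$ for some $C_1$.

On $\mathcal O_L$ we also have $\sum_ie^{-|\langle a_i,z\rangle|}\le CB_n=O(N^2)$. Hence Proposition 3.5 holds uniformly there.

*Step 2: localization.* We claim that, for some $L$ and all large $n$,
$$\Psi_n\ge\Psi_n^0+(C_1+1)N\quad\text{outside }\mathcal O_L. \tag{4.5}$$
Write $z=Ru$. With $C$ as in (3.5), choose $R_0$ so that $A_n/R-C/R^2\ge A_x/(2R)$ for $R\ge R_0$ and large $n$. Choose $\delta>0$ with $A_x/(2\delta)>2A_x^{2/3}$. There are three ranges of $R$.

- If $R\le R_0$, then (4.3) and Proposition 3.1 give $\Psi_n\ge n(I_\infty(x)+c)$, whereas $\Psi_n^0=nI_\infty(x)+o(n)$.
- If $R_0\le R\le\delta N$, then (3.5) gives $\Psi_n\ge nI_n+2A_x^{2/3}N^2-N\Delta_n\ge\Psi_n^0+cN^2$.
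- If $R\ge\delta N$, then (3.5) and $\chi_n''\ge1$ give
$$\Psi_n\ge\Psi_n^0+\tfrac12(R-Ns_n)^2+cN^3|u-e|^2-CN.$$

So the inequality in (4.5) can fail only if $R=Ns_n+O(\sqrt N)$ and $|u-e|=O(1/N)$. Such points lie in $\mathcal O_L$ when $L$ is large, which proves the claim. We also take $L>|T|+1$.

The ball $|z|\le n$ has polynomial volume, and its complement has Gaussian mass $O(e^{-n^2/3})$. Therefore
$$\int_{\mathcal O_L^c}e^{-\Psi_n(z)}\,dz\le e^{-\min\Psi_n-N/2}\qquad\text{for large }n. \tag{4.6}$$

*Step 3: the minimizer.* By (4.5), every minimizer lies in the window. Let $(\hat s_n,\hat y_n)$ be the coordinates of one of them. Comparing it with $(s_n,T)$ in (4.4) gives $\hat s_n\to s_x$ and $\Xi_n(\hat s_n,\hat y_n)\ge\Xi_n(s_n,T)$. By Proposition 3.4, $\hat y_n\to T$, and
$$\min\Psi_n=\Psi_n^0-N\{\Xi(T)+o(1)\}. \tag{4.7}$$

In the coordinates $\omega=(\omega_1,\omega')=(N(s-\hat s_n),\sqrt N(y-\hat y_n))$, the Hessian of $\Psi_n$ is
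$$\begin{pmatrix}\chi_n''-N^{-1}\partial_s^2\Xi_n&-N^{-1/2}\partial_s\nabla_y^\top\Xi_n\\-N^{-1/2}\partial_s\nabla_y\Xi_n&-\nabla_y^2\Xi_n\end{pmatrix}.$$
It converges to $\operatorname{diag}(3,H)$, uniformly for bounded $\omega$. It is bounded below by a positive multiple of the identity while $(s,y)$ stays in a small fixed ball around $(s_x,T)$. On the rest of the window, (4.4) and the uniqueness of $T$ give $\Psi_n\ge\min\Psi_n+cN$.

Thus the minimizer is unique for large $n$, and $H_n\to H$. Part 2 now follows from (4.7) and (3.4), because $N^2(A_n^{2/3}-A_x^{2/3})=O(N^{1/2})$.

*Step 4: integration.* The lower bound on the Hessian provides a Gaussian dominating function on the small ball. The rest of the window has polynomial volume. Hence
$$\mathbf 1_{\mathcal O_L}\,e^{-(\Psi_n-\min\Psi_n)}\to\exp\big\{-\tfrac32\omega_1^2-\tfrac12\langle\omega',H\omega'\rangle\big\}\qquad\text{in }L^1(d\omega). \tag{4.8}$$
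We apply this to
$$\mathbf P_a(L_n\ge nx)=(2\pi)^{-d/2}\int\mathbf P_a(L_n\ge nx\mid Z=z)\,e^{-|z|^2/2}\,dz.$$
Use Proposition 3.5 on the window, and (3.3) with (4.6) outside it. Since $dz=N^{-(d-1)/2}d\omega$,
$$\mathbf P_a(L_n\ge nx)\sim\frac{e^{-\min\Psi_n}}{\theta_x\sigma_x\sqrt{2\pi n}}\cdot\frac{N^{-(d-1)/2}}{\sqrt{3\det H}}.$$
This is part 1. The normalized integrand is the conditional density of $Z$, so (4.8) also gives part 3. ∎

### 4.3 Proof of Proposition 2.1

Put $R_n=(A_xn)^{1/(1+\gamma)}$. The function $nA_x/R+R^\gamma/\gamma$ has minimum $(1+\gamma^{-1})R_n^\gamma$, attained at $R_n$. Since $\gamma>1/2$, we have $N=o(R_n^\gamma)$.

For the upper bound, fix $\varepsilon\in(0,1)$. By (3.5) there is $R_0$ such that, with probability tending to one,
$$J_n(z)+(1-\varepsilon)|z|^\gamma/\gamma\ge nI_n+(1-\varepsilon)(1+\gamma^{-1})R_n^\gamma-N\Delta_n\qquad\text{for }|z|\ge R_0.$$
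The remaining factor $e^{-\varepsilon|z|^\gamma/\gamma}$ of the density is integrable. The ball $|z|\le R_0$ is exponentially negligible, by (4.3) and Proposition 3.1. Now apply (3.3) and let $\varepsilon\to0$.

For the lower bound, let $|z-R_ne|\le1$. Proposition 3.2 gives, uniformly in such $z$ and in $\theta\in\Theta$,
$$n\theta x-K_n(\theta;z)=n\{\theta x-m_n\Lambda(\theta)\}+nA(\theta)/R_n+o_{\mathbb P}(R_n^\gamma).$$
By concavity, $\theta_n(z)\to\theta_x$. Hence $J_n(z)\le nI_n+(1+o_{\mathbb P}(1))R_n^\gamma$. Also $\sum_ie^{-|\langle a_i,z\rangle|}\le C\sum_ie^{-R_n|\alpha_i|}=o_{\mathbb P}(n)$. Integrating Proposition 3.5 over this unit ball gives the matching lower bound. Finally, substitute (3.4). ∎

### 4.4 Proof of Theorem 2.3

We keep the coupling of Section 4.2. Write $z(\omega)=\hat z_n+\omega_1e+N^{-1/2}\omega'$ and $\hat\theta=\theta_n(\hat z_n)$. For $k=o(n)$, Proposition 3.5 and Theorem 2.2(3) give
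$$\Big\|\mu_{n,k}-\int Q^k_{z(\omega)}\,\mathsf g(d\omega)\Big\|_{\rm TV}\to0,\qquad\mathsf g=\mathcal N(0,\tfrac13)\otimes\mathcal N(0,H^{-1}). \tag{4.9}$$
By (4.4), uniformly for bounded $\omega$,
$$\theta_n(z(\omega))-\hat\theta=O(N^{-3/2}),\qquad\langle a_i,z(\omega)-\hat z_n\rangle=\omega_1\alpha_i+N^{-1/2}\langle a_i,\omega'\rangle. \tag{4.10}$$
We also have $\hat\theta-\theta_x=O(1/N)$ and $\langle a_i,\hat z_n\rangle=N\hat s_n\alpha_i+O(1)$.

*Parts 1 and 2.* For $\theta,\theta'\in\Theta$, the Hellinger distance $\mathsf h$ satisfies
$$\mathsf h(Q_{\theta,t},Q_{\theta',t'})\le C|\theta-\theta'|+C\Big|\int_t^{t'}e^{-|r|}\,dr\Big|. \tag{4.11}$$
Indeed, changing $\theta$ is an exponential tilt by $UX$, whose variance is uniformly bounded. Changing $t$ alters only the Bernoulli parameter, and the $t$-derivatives of $\sqrt{q_\theta}$ and $\sqrt{1-q_\theta}$ have Gaussian decay.

Squared Hellinger distance is subadditive over products. By (4.10) and (4.11), for bounded $\omega$,
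$$\mathsf h^2(Q^k_{z(\omega)},Q^k_{\hat z_n})\le CkN^{-3}+CN^{-1}B_k=O(k/N^2).$$
With (4.9), this proves part 2. In the same way, the squared distance from $Q^k_{\hat z_n}$ to the product law in part 1 is at most $CkN^{-2}+CB_k=O(k/N)$. This proves part 1.

*Part 3.* Sufficiency follows from part 2. For necessity, we construct correlated statistics on two disjoint blocks. Fix a rational $\tau>0$ and a unit vector $f\perp e$. Put $j=\lfloor\tau N^2\rfloor$ and $\hat q_i=q_{\hat\theta}(\langle a_i,\hat z_n\rangle)$. Define
$$V_l=N^{-1/2}\sum_{(l-1)j<i\le lj}\langle a_i,f\rangle\,(X_i-\hat q_i),\qquad l=1,2.$$
Under $Q^{2j}_{z(\omega)}$, the variables $V_1$ and $V_2$ are independent. By (4.10) and Taylor's formula, $X_i-\hat q_i$ has mean
$$N^{-1/2}\langle a_i,\omega'\rangle\,q'_{\hat\theta}(\langle a_i,\hat z_n\rangle)+O(N^{-1}e^{-cN|\alpha_i|}).$$
The remainders contribute $O(N^{-3/2}B_{2j})=O(N^{-1/2})$ to the mean of $V_l$.

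By Proposition 3.3(2), the sums that give the mean and variance of $V_l$ may be replaced by their expectations over the loadings. The error is $O(N^{-1/2})$, locally uniformly in $(\theta,s,y)$. Substituting $\alpha=t/N$ in these expectations shows that the mean tends to $\tau\langle f_*,\omega'\rangle$ and the variance to $\tau\varsigma^2$, where
$$f_*=\frac1{s_x}\int\langle w,f\rangle\,w\,d\nu,\qquad\varsigma^2=\langle f_*,f\rangle\int_{\mathbb R}q_{\theta_x}(t)(1-q_{\theta_x}(t))\,dt>0.$$
The summands are $O(N^{-1/2})$, so Lindeberg's theorem applies for each $\omega$. Now integrate over $\omega$ using (4.9). Under $\mu=\mu_{n,2j}$, the pair $(V_1,V_2)$ converges to a centered Gaussian pair with equal variances and correlation
$$\varrho_\tau=\frac{\tau\langle f_*,H^{-1}f_*\rangle}{\varsigma^2+\tau\langle f_*,H^{-1}f_*\rangle}\in(0,1).$$

Under any product law $\Pi$, the variables $V_1$ and $V_2$ are independent. Hence
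$$|\mu(V_1>0,V_2>0)-\mu(V_1>0)\,\mu(V_2>0)|\le3\|\mu-\Pi\|_{\rm TV}.$$
The left side tends to $(2\pi)^{-1}\arcsin\varrho_\tau>0$. Since $\mathsf d_{n,k}$ is nondecreasing in $k$, it cannot tend to zero along a subsequence on which $k\ge2\tau N^2$. This proves necessity.

For the last assertion, divide $\mathbb R$ into $r$ intervals $E_1,\dots,E_r$ that are equally likely under the limit law of $V_1$. Then
$$1-\|\mu-\Pi\|_{\rm TV}\le\mu(V_1,V_2\text{ lie in different intervals})+\sum_{l=1}^r\min\{\mu(V_1\in E_l),\ \Pi(V_1\in E_l)\,\Pi(V_2\in E_l)\}.$$
Bound each minimum by the geometric mean and apply the Cauchy–Schwarz inequality. The sum is then at most $\max_l\mu(V_1\in E_l)^{1/2}$, which does not depend on $\Pi$ and tends to $r^{-1/2}$. The limit of the first term tends to zero as $\tau\to\infty$, because $\varrho_\tau\to1$. If $k/N^2\to\infty$, we may let $n$, then $\tau$, then $r$ tend to infinity. This gives $\mathsf d_{n,k}\to1$. ∎

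## 5 Concluding Remarks

For $v<v_c(x)$, an extreme loss comes from the default of the heaviest hemisphere of obligors. A band of about $n^{2/3}$ obligors along its boundary determines the size of the shock, the terms of orders $n^{2/3}$ and $n^{1/3}$, and the range of conditional independence.

We have not treated the critical case $v=v_c(x)$, and for $v>v_c(x)$ we have proved only the rate and the boundedness of the factor. Assumption (A2) excludes symmetric loading laws, for which all hemispheres have the same mass. For non-Gaussian factors, the full prefactor and the maximal block size remain open. So does the case in which $d$ grows with $n$.

## Appendix A

### A.1 Proof of Proposition 3.1

We have $\theta x-\Lambda(\theta)\to-\infty$ as $\theta\uparrow\theta_0$. If $\theta_0<\infty$, this follows from (L1). Otherwise it follows from $\Lambda'\ge x/m>x$ on $[\theta_x,\infty)$. Since $g_\theta(t)\ge\Lambda(\theta)+\log p(t)$, both suprema can be restricted to a fixed compact interval when $z$ is bounded. Continuity follows, and the uniform strong law gives the locally uniform convergence.

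Almost surely, $K_n(\theta;z)/n\to K(\theta;z)$ for all $\theta<\theta_0$ and all $z$, and both sides are infinite for $\theta\ge\theta_0$. The limit is lower semicontinuous, smooth on its domain, and steep. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives a large deviation principle for $L_n/n$ given $Z=z$. Its convex rate function is finite on $(0,\operatorname{ess\,sup}U)$, hence continuous at $x$. This proves the last assertion. ∎

### A.2 Proof of Proposition 3.2

By (A2), $m-G(u,0)$ lies between two positive multiples of $|u-e|^2$. For $|t|\le\rho/2$,
$$G(u,t)=G(u,0)-\nu_0t+O(|t||u-e|+t^2).$$
It follows that
$$2c|u-e|^2-Ct^2\le m-\nu_0t-G(u,t)\le C(|u-e|^2+t^2). \tag{A.1}$$
After enlarging $C$, this holds for all $t\in\mathbb R$.

We control the empirical error by the peeling argument of Kim and Pollard (1990, Lemma 4.1). Put $\delta(u,t)=(|u-e|^2+t^2)^{1/2}$ and
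$$D_n(r)=\sup_{\delta(u,t)\le r}|G_n(u,t)-m_n-G(u,t)+m|.$$
For a VC class with envelope $F$, the expected supremum of the centered empirical mean is at most $C(\mathbb EF^2/n)^{1/2}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The functions $\mathbf 1_{\{\langle a,u\rangle>t\}}-\mathbf 1_{\{\alpha>0\}}$ with $\delta(u,t)\le r$ form such a class. They have envelope $\mathbf 1_{\{|\alpha|\le2r\}}$, so $\mathbb ED_n(r)\le C\sqrt{r/n}$.

Consequently,
$$\Omega_n=N^2\sum_{l\ge0}2^{-l}D_n(2^l/N)$$
has bounded expectation. Given $(u,t)$, write $\delta=\delta(u,t)$ and take the least $l\ge0$ with $2^l\ge N\delta$. The empirical error at $(u,t)$ is then at most
$$\Omega_n(1+2N\delta)N^{-2}\le c\delta^2+(\Omega_n+\Omega_n^2/c)\,N^{-2}.$$
Combine this with (A.1), set $t=\eta_\theta/R$, and average using (3.2). Since $\sup_{\theta\in\Theta}\mathbf E\eta_\theta^2<\infty$, the proposition follows. ∎

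### A.3 Proof of Proposition 3.3

Since $\mathbb P(|\alpha|\le r)\le Cr$, we have $\mathbb Ee^{-cN|\alpha|}\le C/N$. This gives part 1.

In part 2, every derivative of the centered sum has second moment at most $Ck/N$, locally uniformly in the parameter. The same bound therefore holds for the expected square of every $L^2$ Sobolev norm on a small ball. The Sobolev embedding theorem gives the claim.

For part 3, apply part 2 with $k=n$ to
$$f_n=g_\theta(Ns\alpha+\langle a,y\rangle)-\Lambda(\theta)\mathbf 1_{\{\alpha>0\}}.$$
The required bounds hold because $\Phi$ has Gaussian tails. By the Arzelà–Ascoli theorem, the centered sum divided by $N$ is tight in $C^\infty$.

Let $h(t,w)=g_\theta(st+\langle w,y\rangle)-\Lambda(\theta)\mathbf 1_{\{t>0\}}$. The substitution $\alpha=t/N$ shows that the covariances of the normalized sum converge to those of $\int h\,d\mathcal W$. Its covariance with $\xi_n$ is $O(N^{-1/2})$. All normalized summands tend uniformly to zero, so Lindeberg's theorem identifies the joint limit.

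It remains to expand the mean. The region $|\alpha|>\rho/2$ is exponentially negligible. Elsewhere,
$$\pi(t/N,w)=\pi(0,w)+\frac tN\,\partial_\alpha\pi(0,w)+O(t^2/N^2),\qquad\langle a,y\rangle=\langle w,y\rangle\{1+O(t^2/N^2)\}.$$
Hence
$$n\,\mathbb Ef_n=N^2\iint h\,dt\,d\nu+N\iint t\,h\,dt\,d\dot\nu+O(1),$$
and the same expansion holds for all derivatives in the parameter. Since $h=\Lambda(\theta)\,\mathbf E[\mathbf 1_{\{t>t_0\}}-\mathbf 1_{\{t>0\}}]$ with $t_0=(\eta_\theta-\langle w,y\rangle)/s$, we have
$$\int h\,dt=-\Lambda(\theta)\,\mathbf Et_0,\qquad\int t\,h\,dt=-\tfrac12\Lambda(\theta)\,\mathbf Et_0^2.$$
By (3.1), the coefficient of $N^2$ is $-A(\theta)/s$. The coefficient of $N$ is the deterministic part of $\Gamma$. ∎

### A.4 Proof of Proposition 3.4

The field $\Xi$ is the sum of a smooth centered Gaussian field $W$ and a quadratic polynomial. The Hessian of the polynomial is $-\Lambda(\theta_x)\Sigma/s_x^2$, which is negative definite by (3.1).

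For each $y_0$, the map $(t,w)\mapsto(t+\langle w,y_0\rangle/s_x,w)$ preserves $dt\,\nu(dw)$. Hence $W$ has stationary increments, and $\nabla W$ is a continuous stationary Gaussian field. Its supremum over a unit cube has all moments, so the Borel–Cantelli lemma gives $\nabla W(y)=o(|y|)$. Thus $\Xi(y)\le-c|y|^2$ for large $|y|$.

Fix a sample path. For Lebesgue-almost every $\ell\in e^\perp$, the function $\Xi+\langle\ell,\cdot\rangle$ has a unique maximizer. Indeed, every maximizer is a subgradient at $\ell$ of the finite convex function $\ell\mapsto\max_y\{\Xi(y)+\langle\ell,y\rangle\}$, which is differentiable almost everywhere. For almost every $\ell$ the maximizer is also nondegenerate, by Sard's theorem applied to $\nabla\Xi$.

By Fubini's theorem, some deterministic $\ell$ has both properties almost surely. Choose $y_0$ with $\Lambda(\theta_x)\Sigma y_0/s_x^2=-\ell$. Then $\Xi(\cdot+y_0)-\Xi(y_0)$ has the same law as $\Xi-\Xi(0)+\langle\ell,\cdot\rangle$. So $\Xi$ itself has both properties almost surely. ∎

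### A.5 Proof of Proposition 3.5

Let $S_j$ be a sum of $j$ independent copies of $U$. We use the uniform Bahadur–Rao theorem of Petrov (1965). For nonlattice $U$, as $j\to\infty$,
$$\mathbf P(S_j\ge j\Lambda'(\theta))=\frac{e^{-j\Lambda^*(\Lambda'(\theta))}}{\theta\sqrt{2\pi j\Lambda''(\theta)}}\,(1+o(1)), \tag{A.2}$$
uniformly for $\theta$ in compact subsets of $(0,\theta_0)$.

Write $\vartheta=\theta_n(z)$, $q_i=q_\vartheta(\langle a_i,z\rangle)$ and $Q=Q_z^n$. The first-order condition for $\vartheta$ is $\Lambda'(\vartheta)\sum_iq_i=nx$, so $\sum_iq_i\sim nm$. The hypothesis also gives $\sum_iq_i(1-q_i)=o(n)$. Put
$$D=\sum_{i>k}X_i,\qquad\ell=nx-\sum_{i\le k}U_iX_i,\qquad\beta(j,l)=e^{\vartheta l-j\Lambda(\vartheta)}\,\mathbf P(S_j\ge l)\le1.$$
Let $F$ be an event determined by the first $k$ pairs. Integrate out the losses $U_i$ with $i>k$, and change measure in the remaining variables. This gives
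$$\mathbf P_a(F,\ L_n\ge nx\mid Z=z)=e^{-J_n(z)}\,\mathbf E_Q[\mathbf 1_F\,\beta(D,\ell)].$$
Both assertions therefore follow once we show that
$$\sqrt n\,\beta(D,\ell)\to\big(\theta_x\sigma_x\sqrt{2\pi}\big)^{-1}\qquad\text{in }L^1(Q). \tag{A.3}$$

Under $Q$, the means of $D$ and $\ell$ are $nm+o(n)$ and $nx+o(n)$, and both variances are $o(n)$. Fix a small $\delta>0$. By Chebyshev's inequality, the event $|D-nm|+|\ell-nx|>\delta n$ has probability $o(1/n)$. Since $\beta\le1$, this event is negligible in (A.3).

On its complement, define $\theta'$ by $\Lambda'(\theta')=\ell/D$. Then (A.2) gives
$$\beta(D,\ell)=\frac{\exp\{-D[\Lambda^*(\ell/D)-\vartheta\ell/D+\Lambda(\vartheta)]\}}{\theta'\sqrt{2\pi D\Lambda''(\theta')}}\,(1+o(1)).$$
The exponent lies between $-C(\ell-D\Lambda'(\vartheta))^2/n$ and $0$. By the first-order condition, $\ell-D\Lambda'(\vartheta)$ has mean zero, and its variance is $o(n)$. So on this event $\sqrt n\,\beta(D,\ell)$ is bounded and converges in probability to the constant in (A.3). This proves (A.3). ∎
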